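\documentclass[a4paper,twoside]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ex}[theo]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\C{\mathcal{C}}
\def\cS{\mathcal{S}}
\def\oG{\overline{\Gamma}}

\title{Convergence of values in optimal stopping for martingales:\\
how far inclusion of filtrations goes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
\textbf{Abstract:} Let $X$ be a real c\`adl\`ag martingale on a bounded interval, continuous in probability, with a deterministic initial value. We approximate it by martingales, in probability for the Skorokhod topology and in $L^1$ at the terminal time, without assuming Aldous' criterion. Under inclusion of the natural filtrations, we find the largest possible limit of the values in optimal stopping for each bounded continuous reward, and we construct binomial models that attain it. The values converge to that of $X$ for all such rewards and approximations if and only if the totally inaccessible jumps of $X$ have a predictable sign and the filtration splits in exactly two at each predictable time at which $X$ may jump. For a L\'evy martingale, this means that the jumps are one-sided. If inclusion is replaced by weak convergence of filtrations, no condition on the jumps is needed.

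\section{Introduction}

Let $X$ be a c\`adl\`ag process on $[0,T]$ with natural filtration $\F$, and let $\gamma:[0,T]\times\R\to\R$ be a bounded continuous function, called the reward. The value in optimal stopping of $X$ is
$$\Gamma=\sup_\tau\E[\gamma(\tau,X_\tau)],$$
where $\tau$ ranges over the $\F$ stopping times bounded by $T$. Given processes $X^n$ that converge in probability to $X$, we define their values $\Gamma_n$ in the same way from their natural filtrations $\F^n$. We ask when $\Gamma_n$ tends to $\Gamma$, and how large its limit can be otherwise.

\citet{A81} obtained convergence from extended convergence to a quasi-left continuous limit, and \citet{LP} gave a related result using the tightness criterion of \citet{A78}. \citet{Toldo} proposed two simpler hypotheses: the inclusion $\F^n\subset\F$, and the weak convergence $\F^n\xrightarrow{w}\F$. Theorem 2 of that preprint asserts that either one suffices when $X$ is continuous in probability. The later paper of \citet[Theorem 3]{CT} assumes Aldous' criterion as well. More recently, \citet{BBPSZ} proved that the values are continuous for the adapted weak topology at every continuous process, and they pointed out that this fails for processes with jumps.

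For American options, the discounted prices $X$ and $X^n$ are martingales. One could hope that this makes the tightness criterion unnecessary. The following example shows that it does not always do so.

\begin{ex}\label{exemple}
Fix $v\in(0,1)$ and put $\lambda=T^{-1}\log(1/v)$. Let $\sigma$ be exponential with rate $\lambda$ and let $\xi,\xi'$ be fair signs, all independent. Set
$$X_t=\xi(2+\xi')1_{t\geq\sigma},\qquad
X^n_t=\frac{\xi'}{n}1_{t\geq\sigma}+\xi(2+\xi')1_{t\geq\sigma+1/n}.$$
These are bounded martingales in their natural filtrations. Moreover, $X$ is quasi-left continuous, $\F^n\subset\F$, and $X^n\to X$ almost surely. Take $\gamma(t,x)=ve^{\lambda t}(1-|x|)^+$. Then $\gamma(t,X_t)=ve^{\lambda t}1_{t<\sigma}$ is a martingale, so $\Gamma=v$. Stopping $X^n$ at $\sigma\wedge T$ gives
$$\Gamma_n\geq(1-1/n)(v-v\log v).$$
In particular, Theorem 2 of \citet{Toldo} does not hold as stated. Neither does Proposition 15 there, which derives Aldous' criterion from continuity in probability.
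\end{ex}

Here $X^n$ warns that a jump is coming, and it remains a martingale because the announced jump has mean zero. We show that, for martingales with included filtrations, such \emph{fair warnings} are the only obstacle to convergence. They define a value $\oG$, and in section \ref{upper} we prove that $\limsup\Gamma_n\leq\oG$. In section \ref{constr}, we construct binomial models for which $\Gamma_n\to\oG$. In section \ref{charac}, we determine all the limits $X$ such that $\oG=\Gamma$ for every reward. Section \ref{secAldous} says when Aldous' criterion is automatic. Section \ref{weak} shows that Toldo's second hypothesis, unlike the first, needs no restriction on the jumps of a martingale. Section \ref{appl} contains applications.

Several ingredients come from earlier work. Taking limits of stopping times among randomized ones is the method of \citet{BC} and \citet{Toldo}. Stopping just before a \emph{predictable} time goes back to \citet{Bismut} and \citet{EK}. Signals that announce jumps have been studied in control problems by \citet{BB} and \citet{BK}. That an American option can gain from extra information which preserves the martingale property is known in robust pricing \citep{HN,ADOT}. Our contribution is the exact bound, its attainment, and the resulting necessary and sufficient condition.

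Throughout, processes are real and c\`adl\`ag, and $X_{0-}=X_0$. Paths converge in the Skorokhod $J_1$ topology, with metric $d$. Natural filtrations are completed and made right-continuous, which does not change the values. We use the general theory of processes as in \citet{DM} and \citet{JS}. \emph{From now on, $X$ is a martingale, continuous in probability, and $X_0$ is deterministic.}

\section{Statement of the results}

\begin{definition}
A \emph{martingale approximation} of $X$ is a sequence $(X^n)$ such that each $X^n$ is an $\F^n$ martingale, $X^n\to X$ in probability, and $X^n_T\to X_T$ in $L^1$. It is \emph{included} if $\F^n_t\subset\F_t$ for all $n$ and $t$.

A \emph{binomial model} is a martingale with a deterministic initial value which moves only at finitely many deterministic dates and which, at each of them, takes at most two values given its past.
\end{definition}

Like the Cox--Ross--Rubinstein model, a binomial model is a complete market without arbitrage. Its tree need not recombine, and its steps may depend on the past.

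\begin{definition}
A \emph{fair warning} is an $\F$ adapted nondecreasing process $A$ with $A_0=0$ and $A_T\leq1$, such that $dA$ is carried by $\{\Delta X\neq0\}$, $\E\int|\Delta X_t|\,dA_t<\infty$, and
\begin{equation}\label{fair}
\E\int H_t\,\Delta X_t\,dA_t=0\quad\text{for every bounded predictable }H.
\end{equation}
A \emph{warned rule} is a pair $(A,B)$, where $A$ is a fair warning, $B$ is adapted and nondecreasing with $B_{0-}=0\leq B_0$, and $A_T+B_T=1$. We set
$$V(A,B)=\E\Big[\int\gamma(t,X_{t-})\,dA_t+\int\gamma(t,X_t)\,dB_t\Big],
\qquad \oG=\sup_{(A,B)}V(A,B).$$
\end{definition}

Thus $A+B$ is a randomized stopping time, and $A$ is the part of it that collects the reward just before a jump. We write $\Q_A(d\omega,dt)=\P(d\omega)\,dA_t(\omega)$. This measure charges no fixed time, because $X$ is continuous in probability.

\begin{theo}\label{thbound}
Let $\gamma$ be a reward.
\begin{enumerate}
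\item Every included martingale approximation satisfies
$$\Gamma\leq\liminf\Gamma_n\leq\limsup\Gamma_n\leq\oG.$$
\item There is an included martingale approximation by binomial models, depending on $\gamma$, such that $\F^n\subset\F^{n+1}$ for all $n$ and $\Gamma_n\to\oG$. The models can be taken positive if $X$ is positive.
\end{enumerate}
\end{theo}

Let $\cS$ be the predictable support of $\{\Delta X\neq0\}$ \citep[Section I.2]{JS}. A predictable time $\sigma$ belongs to $\cS$ exactly when $\P[\Delta X_\sigma\neq0\,|\,\F_{\sigma-}]>0$, and $\cS$ is a countable union of disjoint graphs of predictable times. The jumps of $X$ outside $\cS$ are its totally inaccessible jumps. The set $\cS$ is empty if and only if $X$ is quasi-left continuous.

\begin{theo}\label{thiff}
The following assertions are equivalent.
\begin{itemize}
\item[i)] $\Gamma_n\to\Gamma$ for every reward and every included martingale approximation.
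\item[ii)] Every fair warning is predictable.
\item[iii)] Both of the following conditions hold:
\begin{itemize}
\item[a)] there is a predictable process $\epsilon$ with values in $\{-1,1\}$ such that $\epsilon\,\Delta X\geq0$ outside $\cS$;
\item[b)] for every predictable time $\sigma$ with graph in $\cS$, the $\sigma$-field $\F_\sigma$ is generated on $\{\sigma\leq T\}$ by $\F_{\sigma-}$ and the event $\{\Delta X_\sigma>0\}$.
\end{itemize}
\end{itemize}
\end{theo}

Following \citet{CMS}, $\F^n\xrightarrow{w}\F$ means that, for each $F\in\F_T$, the martingales $\P[F|\F^n_\cdot]$ converge in probability to $\P[F|\F_\cdot]$.

\begin{theo}\label{thweak}
If $(X^n)$ is a martingale approximation and $\F^n\xrightarrow{w}\F$, then $\Gamma_n\to\Gamma$ for every reward.
\end{theo}

The inequality $\Gamma\leq\liminf\Gamma_n$ is known. It holds whenever $X^n\to X$ in probability and $X$ is continuous in probability; see \citet[Theorem 4]{Toldo} and \citet[Theorem 5]{CT}. Theorems \ref{thbound} and \ref{thiff} are proved in three steps:\\
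- Step 1: the limits of $\F^n$ stopping times are warned rules;\\
- Step 2: every warned rule can be imitated in a binomial model;\\
- Step 3: a fair warning that is not predictable is profitable for some reward.

\section{Proof of the inequality $\limsup\Gamma_n\leq\oG$ when $\F^n\subset\F$}\label{upper}

Let $\mathcal H$ be the linear span of the processes $H_t=\varphi(X_{s_1},\dots,X_{s_k})f(t)$, where $s_1<\dots<s_k$, the functions $\varphi$ and $f$ are bounded and continuous, and $f=0$ on $[0,s_k]$. For a pair $(\tau,Y)$ with values in $[0,T]\times\R$, defined on an extension of the probability space, we consider three properties.
\begin{itemize}
\item[(R1)] $Y\in\{X_{\tau-},X_\tau\}$.
\item[(R2)] For every $s$ and every bounded continuous $f$ that vanishes on $(s,T]\times\R$, the variable $\E[f(\tau,Y)|X]$ is $\F_s$ measurable.
\item[(R3)] $Y$ is integrable and $\E[H_\tau(X_T-Y)]=0$ for every $H\in\mathcal H$.
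\end{itemize}

\begin{lemme}\label{limit}
Let $(X^n)$ be an included martingale approximation. Let $\tau_n\leq T$ be $\F^n$ stopping times and put $Y_n=X^n_{\tau_n}$. Then $(X,\tau_n,Y_n)_n$ is tight, and each of its limit points in law $(X,\tau,Y)$ satisfies (R1), (R2) and (R3).
\end{lemme}

\begin{proof}
The variables $Y_n=\E[X^n_T|\F^n_{\tau_n}]$ are uniformly integrable. This gives tightness and the integrability of $Y$. We work along a convergent subsequence, along which $(X^n,\tau_n,Y_n)$ has the same limit.

If $x_n\to x$ and $t_n\to t$, the only possible limit points of $x_n(t_n)$ and of $x_n(t_n-)$ are $x(t-)$ and $x(t)$. So (R1) follows from the Skorokhod representation theorem.

The first component of $(X,\tau_n,Y_n)$ does not depend on $n$, and bounded continuous functions of $X$ are dense in $L^1(\F_T)$. Hence $\E[Zf(\tau_n,Y_n)]\to\E[Zf(\tau,Y)]$ for every bounded $\F_T$ measurable $Z$. If $f$ vanishes after $s$, then $f(\tau_n,Y_n)$ is measurable for $\F^n_s\subset\F_s$. The limit is therefore unchanged when $Z$ is replaced by $\E[Z|\F_s]$, which is (R2).

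Finally, $\varphi(X^n_{s_1},\dots,X^n_{s_k})f(\tau_n)$ is $\F^n_{\tau_n}$ measurable, so
$$\E\big[\varphi(X^n_{s_1},\dots,X^n_{s_k})f(\tau_n)(X^n_T-Y_n)\big]=0.$$
Uniform integrability and the continuity in probability of $X$ give (R3).
\end{proof}

\begin{lemme}\label{rule}
If $(\tau,Y)$ satisfies (R1), (R2) and (R3), there is a warned rule $(A,B)$ such that $\E[\gamma(\tau,Y)]=V(A,B)$ and $\E[A_T]=\P[Y\neq X_\tau]$.
\end{lemme}

\begin{proof}
Use a regular conditional law of $(\tau,Y)$ given $X$ to define
$$A_t=\P[\tau\leq t,\ Y\neq X_\tau\,|\,X],\qquad B_t=\P[\tau\leq t,\ Y=X_\tau\,|\,X].$$
By (R2), the restriction of this conditional law to $[0,s)\times\R$ is $\F_s$ measurable. As $\F$ is right-continuous, $A$ and $B$ are adapted. By (R1), $dA$ is carried by $\{\Delta X\neq0\}$ and $\E[\gamma(\tau,Y)]=V(A,B)$.

The algebra $\mathcal H$ generates the predictable $\sigma$-field of $\Omega\times(0,T]$, up to evanescent sets. By the monotone class theorem, (R3) holds for all bounded predictable $H$ with $H_0=0$. Since $A+B$ is adapted, optional projection gives $\E|X_\tau|\leq\E|X_T|$ and $\E[H_\tau X_T]=\E[H_\tau X_\tau]$. Therefore $\E\int|\Delta X|\,dA=\E|X_\tau-Y|<\infty$ and
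$$\E\int H\,\Delta X\,dA=\E[H_\tau(X_\tau-Y)]=0 .$$
So $A$ is a fair warning.
\end{proof}

To prove the first part of Theorem \ref{thbound}, choose $\tau_n$ optimal up to $1/n$. Take a subsequence along which $\Gamma_n$ tends to $\limsup\Gamma_n$ and $(X,\tau_n,Y_n)$ converges in law. The two lemmas give $\limsup\Gamma_n=\E[\gamma(\tau,Y)]\leq\oG$.

They also express $\oG$ through ordinary stopping problems.

\begin{prop}
Suppose that $\E\sup_t|X_t|<\infty$. Then
$$\oG=\inf_H\,\sup_\tau\,\E\Big[\max\big(\gamma(\tau,X_\tau),\ \gamma(\tau,X_{\tau-})+H_\tau\Delta X_\tau\big)\Big],$$
where $H$ is bounded and predictable, and $\tau\leq T$ is an $\F$ stopping time.
\end{prop}

\begin{proof}
Call the maximum $U^H_\tau$. For a warned rule, (\ref{fair}) gives
$$V(A,B)\leq\E\int U^H\,d(A+B)\leq\sup_\tau\E[U^H_\tau].$$

Conversely, let $\mathcal R$ be the convex set of laws of triples $(X,\tau,Y)$ satisfying (R1) and (R2). It is tight because $|Y|\leq\sup_t|X_t|$, and it is closed by the arguments of Lemma \ref{limit}. On $\mathcal R\times\mathcal H$, the function
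$$L=\E[\gamma(\tau,Y)+H_\tau(X_T-Y)]$$
is affine in each variable and continuous in the first. The minimax theorem gives $\sup_{\mathcal R}\inf_{\mathcal H}L=\inf_{\mathcal H}\sup_{\mathcal R}L$. The infimum on the left is $-\infty$ unless (R3) holds, so the left side is at most $\oG$ by Lemma \ref{rule}. On the right, take a stopping time $\tau$, and let $Y$ be $X_\tau$ or $X_{\tau-}$ according to which term attains the maximum. For this choice, $L=\E[U^H_\tau]$.
\end{proof}

\section{Construction of binomial models such that $\Gamma_n\to\oG$}\label{constr}

In this section, null atoms are ignored. We call a filtration $\G$ \emph{delayed} if $\G_T$ is finite and, for some $\eta>0$, $\G_t$ is trivial for $t<\eta$ and $\G_t\subset\F_{t-\eta}$ for $t\geq\eta$.

\begin{prop}\label{tree}
Let $(A,B)$ be a warned rule, $\G'$ a delayed filtration, and $\varepsilon>0$. There is a binomial model $X'$ with value at least $V(A,B)-\varepsilon$, whose natural filtration is delayed and contains $\G'$, such that
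$$\P[d(X',X)>\varepsilon]<\varepsilon,\qquad \E|X'_T-X_T|<\varepsilon.$$
It can be taken positive if $X$ is positive.
\end{prop}

The second part of Theorem \ref{thbound} follows. Indeed, choose warned rules whose values tend to $\oG$. Starting from the trivial filtration, apply the proposition with $\varepsilon=1/n$ and $\G'=\F^{n-1}$, and use the first part of the theorem.

\begin{proof}
We may stop $A$ when $|X|$ first exceeds a large constant, and give the missing mass to $B$ at time $T$. This preserves (\ref{fair}) and changes $V(A,B)$ arbitrarily little. So we assume that $\sup_{u<t}|X_u|$ is bounded $\Q_A$ almost everywhere.

\medskip\noindent\emph{An exactly fair rule in finite $\sigma$-fields.}
Let $N$ be large. Put $t_i=iT/(N+1)$ for $0\leq i\leq N+1$, and $t_{N+2}=T$. For $1\leq i\leq N$, let $J_i$ be the event that $X$ jumps in $(t_{i-1},t_i]$. Let $a_i$ and $q_i$ be the masses that $dA$ and $dB$ give to this interval, rounded down to multiples of $N^{-2}$; the point $0$ is counted in the first interval. Note that $a_i=0$ outside $J_i$.

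Choose finite $\sigma$-fields $\C_0\subset\dots\subset\C_N$, with $\C_0$ trivial, such that:\\
- $\G'_{t_{i+2}}\subset\C_i\subset\F_{t_i}$, which is possible for large $N$ because $\G'$ is delayed;\\
- $J_i$, $a_i$ and $q_i$ are $\C_i$ measurable;\\
- the martingale $m_i=\E[X_T|\C_i]$ satisfies $\E|m_i-X_{t_i}|\leq N^{-2}$.\\
In particular, $\max_i|m_i-X_{t_i}|\to0$ in $L^1$. Put $\delta_i=m_i-m_{i-1}$.

Optional projection and then (\ref{fair}) give
$$\E\big[(A_{t_i}-A_{t_{i-1}})(X_{t_i}-X_{t_{i-1}})\,\big|\,\F_{t_{i-1}}\big]
=\E\Big[\int_{(t_{i-1},t_i]}(X_{t-}-X_{t_{i-1}})\,dA_t\,\Big|\,\F_{t_{i-1}}\Big].$$
Hence, by bounded convergence,
$$e_N:=\sum_i\E\big|\E[a_i\delta_i|\C_{i-1}]\big|
\leq\sum_i\E\int_{(t_{i-1},t_i]}|X_{t-}-X_{t_{i-1}}|\,dA_t+O(1/N)\longrightarrow0 .$$

We now remove this defect. Let $b_i^\pm=\E[a_i\delta_i^\pm|\C_{i-1}]$. Define $p_i=a_i(b_i^+\wedge b_i^-)/b_i^\pm$ on $\{\pm\delta_i>0\}$, with $0/0=0$, and $p_i=a_i$ on $\{\delta_i=0\}$. Then $0\leq p_i\leq a_i$ and
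$$\E[p_i\delta_i|\C_{i-1}]=0,\qquad \E\sum_i(a_i-p_i)|\delta_i|=e_N .$$
For every $r>0$, it follows that
$$\E\sum_i(a_i-p_i)\leq\frac{e_N}{r}+\E\sum_ia_i1_{|\delta_i|\leq r}.$$
The upper limit of the right side is at most $\Q_A[|\Delta X|\leq r]$, which tends to $0$ with $r$. So the mass removed tends to $0$.

Increase $q_N$ so that $\sum_i(p_i+q_i)=1$. Since $X_{T-}=X_T$, bounded convergence shows that, for any dates $u_i\in[t_i,t_{i+1}]$,
\begin{equation}\label{reward}
\E\sum_{i=1}^N\big[p_i\,\gamma(u_i,m_{i-1})+q_i\,\gamma(t_{i+1},m_i)\big]\longrightarrow V(A,B).
\end{equation}
Put $s_i=1-\sum_{j\leq i}(p_j+q_j)$ and $h_i=p_i/s_{i-1}$, again with $0/0=0$. Then $h_i$ is $\C_i$ measurable, takes values in $[0,1]$, vanishes outside $J_i$, and satisfies $\E[h_i\delta_i|\C_{i-1}]=0$.

\medskip\noindent\emph{Labels.}
Fix $i$ and an atom $C$ of $\C_{i-1}$. On the set of atoms $D\subset C$ of $\C_i$, consider the two measures $h_i(D)\P[D]$ and $(1-h_i(D))\P[D]$. Both are centred, in the sense that $\delta_i$ has integral zero.

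Suppose that one of them charges two atoms of $J_i$ on which $\delta_i$ has strictly opposite signs. Subtract from it the largest centred measure on these two atoms that it dominates, and repeat. Each subtraction shrinks the support, so the procedure ends. Counting the two remainders, we get a finite decomposition $\P[D]=\sum_l\mu_l(D)$ into centred measures, each of one of two types:\\
- type 1: $\mu_l$ is carried by two atoms;\\
- type 2: $\delta_i$ does not take both signs on the atoms of $J_i$ charged by $\mu_l$.\\
An atom outside $J_i$ is charged by only one $\mu_l$. We call $l$ an \emph{alarm} if $\mu_l$ comes from the measure $h_i\P$.

For $i=1,\dots,N$ in turn, we choose an $\F_{t_i}$ measurable label $\ell_i$ such that
\begin{equation}\label{label}
\P[\ell_i=l\,|\,\C_N,\ell_1,\dots,\ell_{i-1}]=\mu_l(D)/\P[D]\quad\text{on each atom $D$ of $\C_i$.}
\end{equation}
Outside $J_i$, the label is determined by $D$. On $J_i$, the time of the first largest jump of $X$ in $(t_{i-1},t_i]$ has a diffuse law. So $\F_{t_i}$ has no atom inside any $D\subset J_i$. Apply Lyapunov's convexity theorem to the atomless vector measure $F\mapsto(\P[F\cap K])_K$, where $F\in\F_{t_i}$, $F\subset D$, and $K$ runs over the atoms of $\C_N\vee\sigma(\ell_1,\dots,\ell_{i-1})$. It splits $D$ in the required proportions. This is the purification argument of \citet{DWW}.

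\medskip\noindent\emph{The tree.}
We define a filtration $\G$, trivial up to time $t_1$. For $1\leq i\leq N$, it reveals the following events one at a time, at deterministic dates in $(t_i,t_{i+1})$. First come the events $\{\ell_i=l\}$, the last one at a date $u_i$. Then come the atoms of $\C_i$, beginning with those in $J_i$.

We have $\G_{t_{i+1}}=\C_i\vee\sigma(\ell_1,\dots,\ell_i)$. The filtration $\G$ is delayed and contains $\G'$. At each date, each of its atoms splits in at most two.

Let $M_t=\E[m_N|\G_t]$. By (\ref{label}), $M_{t_{i+1}}=m_i$. Also by (\ref{label}), given $\G_{t_i}$ and $\ell_i=l$, the law of the atom of $\C_i$ is proportional to $\mu_l$. As all the $\mu_l$ are centred, $M=m_{i-1}$ on $[t_i,u_i]$.

Let $\rho_i$ be the first of the dates after $u_i$ at which the atom of $\C_i$ is known. Then $M=m_i$ on $[\rho_i,t_{i+1}]$. We claim that
\begin{equation}\label{quiet}
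|M_t-m_{i-1}|\leq\E\big[|\delta_i|1_{J_i^c}\,\big|\,\G_t\big]\quad\text{for }t_i\leq t<\rho_i .
\end{equation}
For a label of type 1, the left side is zero. For a label of type 2, suppose for instance that $\delta_i\geq0$ on the atoms of $J_i$ charged by $\mu_l$. For $u_i\leq t<\rho_i$, the difference $M_t-m_{i-1}$ is the mean of $\delta_i$ under $\mu_l$ restricted to the atoms not yet excluded. As long as only atoms of $J_i$ have been excluded, this mean is nonpositive, and it is at least $\E[\delta_i1_{J_i^c}|\G_t]$. Afterwards, only atoms outside $J_i$ remain. This proves (\ref{quiet}).

\medskip\noindent\emph{Convergence of the paths.}
For $R>|X_0|$, let $\kappa$ be the first $i$ with $|m_i|>R$, or $N$ if there is none. Put
$$G=\max_{i\leq\kappa}|\delta_i|1_{J_i^c}\leq2R+|m_\kappa| .$$
These variables are uniformly integrable in $N$, since $m_\kappa$ is a conditional expectation of $X_T$. They tend to $0$ in probability, because the increments of a c\`adl\`ag path over short intervals without jumps are uniformly small. So $\E[G]\to0$.

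On $\{i\leq\kappa\}\in\G_{t_i}$, the right side of (\ref{quiet}) is at most $\E[G|\G_t]$. Moreover, $\P[\kappa<N]\leq\E|X_T|/R$. Let $\widetilde X$ be the step process that starts from $X_0$ and moves to $X_{t_i}$ at time $\rho_i$, for $1\leq i\leq N$. Doob's inequality, with $N\to\infty$ and then $R\to\infty$, shows that $\sup_t|M_t-\widetilde X_t|\to0$ in probability.

The piecewise linear time change that sends each $t_i$ to $\rho_i$ moves times by at most $T/(N+1)$. It turns $\widetilde X$ into the discretization of $X$ along $t_0,\dots,t_N$, which tends to $X$ almost surely because $X_{T-}=X_T$. Hence $M\to X$ in probability. Also, $M_T=m_N\to X_T$ in $L^1$.

\medskip\noindent\emph{The value.}
Consider the following randomized $\G$ stopping time. At time $u_i$, stop if $\ell_i$ is an alarm. Otherwise, stop at time $t_{i+1}$ with probability $q_i/(s_{i-1}-p_i)$, where now $0/0=1$. By (\ref{label}), given $\C_N$, this rule stops at $u_i$ with probability $p_i$ and at $t_{i+1}$ with probability $q_i$. Its expected reward for $M$ is the left side of (\ref{reward}). It is a mixture of ordinary $\G$ stopping times, so one of these does at least as well. We now fix $N$ large enough for all the required inequalities to hold strictly for $M$.

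It remains to make $\G$ a natural filtration. Let $Z$ be the martingale that starts from $0$ and moves by $1_F-\P[F|\G_{t-}]$ at each date $t$ where an event $F$ is revealed. Put $X'=M+\alpha Z$. For all small $\alpha>0$, whenever an atom splits, $X'$ takes different values on the two parts. Its natural filtration is then $\G$, and it is a binomial model. As $M$ and $Z$ take finitely many values, a small $\alpha$ preserves the strict inequalities, as well as positivity.
\end{proof}

\section{Proof of the necessary and sufficient condition}\label{charac}

By Theorem \ref{thbound}, assertion i) of Theorem \ref{thiff} says that $\oG=\Gamma$ for every reward.

\subsection{Predictable warnings bring no gain}

Let $M$ be the martingale in the Doob--Meyer decomposition of the Snell envelope of $\gamma(t,X_t)$ \citep{EK}. It satisfies
\begin{equation}\label{snell}
\gamma(t,X_t)\leq M_t\ \text{ for all }t,\qquad \E[M_T]=\Gamma .
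\end{equation}
If $(A,B)$ is a warned rule and $A$ is predictable, then predictable and optional projection give
$$V(A,B)\leq\E\Big[\int M_{t-}\,dA_t+\int M_t\,dB_t\Big]=\E[M_T(A_T+B_T)]=\Gamma .$$
So ii) implies i).

\subsection{Other warnings are profitable}

Let $A$ be a fair warning that is not predictable, and write $\Q=\Q_A$. We construct a reward with $\oG>\Gamma$, which proves that i) implies ii). The reward may depend only on the current state, while $X$ need not be Markov. We therefore look first for a hitting probability that the warning affects.

\begin{lemme}\label{hit}
There are times $0<s_1<\dots<s_k\leq T$, open sets $O_1,\dots,O_k\subset\R$ and a predictable set $\Pi\subset\Omega\times(0,s_1)$ such that the martingale
$$\pi_t=\P[X_{s_j}\notin O_j\text{ for some }j\,|\,\F_t]$$
satisfies $\int_\Pi(\pi_{t-}-\pi_t)\,d\Q>0$.
\end{lemme}

\begin{proof}
For $F\in\F_T$, put $M^F_t=\P[F|\F_t]$. For each predictable set $\Pi$, Doob's inequality shows that $\theta_\Pi(F)=\int_\Pi\Delta M^F\,d\Q$ is a signed measure in $F$. Its total mass is zero.

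By Dol\'eans' theorem \citep[Chapter VI]{DM}, an adapted integrable increasing process $A$ with $A_0=0$ is predictable if and only if $\E\int\Delta M\,dA=0$ for every bounded martingale $M$. Hence $\int\Delta M^F\,d\Q\neq0$ for some cylinder
$$F=\{X_{u_1}\in E_1,\dots,X_{u_p}\in E_p\},\qquad 0=u_0<u_1<\dots<u_p=T.$$
As $\Q$ charges no fixed time, the integral over one of the intervals $(u_j,u_{j+1})$ is nonzero. Write $F=F'\cap F''$, where $F'$ collects the conditions up to time $u_j$ and $F''$ the later ones. On that interval, $M^F=1_{F'}M^{F''}$.

Take $\Pi=F'\times(u_j,u_{j+1})$ and $(s_1,\dots,s_k)=(u_{j+1},\dots,u_p)$. The image of $\theta_\Pi$ under $(X_{s_1},\dots,X_{s_k})$ is a nonzero signed measure on $\R^k$ with total mass zero. So it is positive on some open box $O_1\times\dots\times O_k$. Passing to the complement proves the lemma.
\end{proof}

\noindent\emph{Localization.}
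Split $\Pi$ according to the value of the integer $l$ such that $l/p<\pi_{t-}\leq(l+1)/p$. For large $p$, the integrals of $l/p-\pi_t$ over the pieces have a positive sum. So there are $c\in(0,1)$ and a predictable set $\Pi'\subset\Pi$ such that
$$\pi_{t-}>c\ \text{ on }\Pi',\qquad \int_{\Pi'}(c-\pi_t)\,d\Q>0 .$$

For $r>0$, let $\Pi_r$ be the set of $(\omega,t)\in\Pi'$ such that $2r<t<s_1-2r$ and $\pi_u\geq c$ for all $u\in(t-2r,t)$. It suffices to test rational $u$, so $\Pi_r$ is predictable. It increases to $\Pi'$ as $r\downarrow0$.

Let $\chi_r(\omega,t)$ be the indicator that $|X_u-X_{t-}|<2r$ for some $u\in[t,t+2r)$. Since $X_t\neq X_{t-}$ holds $\Q$ almost everywhere, $\chi_r\to0$ $\Q$ almost everywhere. Fix $r$ such that $\int_{\Pi_r}(c-\pi_t-\chi_r)\,d\Q>0$.

Partition the plane into half-open squares of side $r$. For one of these squares $\Lambda$, the predictable set $\Pi''=\Pi_r\cap\{(t,X_{t-})\in\Lambda\}$ satisfies
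\begin{equation}\label{gain}
\eta:=\int_{\Pi''}(c-\pi_t-\chi_r)\,d\Q>0 .
\end{equation}

\noindent\emph{The reward.}
Let $K=\bigcup_j\{s_j\}\times O_j^c$, a closed set. With distances taken in the maximum norm, define
$$\gamma_0=\big(1-R\,\mathrm{dist}(\cdot,K)\big)^+,\qquad
\gamma_1=c\,\big(1-\mathrm{dist}(\cdot,\Lambda)/r\big)^+,\qquad
\gamma=\max(\gamma_0,\gamma_1).$$
Almost surely, $X$ is continuous at every $s_j$. So $W=\sup_t\gamma_0(t,X_t)$ decreases to $\pi_T$ as $R\to\infty$. Choose $R>1/r$ such that $\E[W-\pi_T]\leq\eta/2$. By construction, for $(\omega,t)\in\Pi''$,
\begin{equation}\label{three}
\begin{aligned}
\gamma(u,X_u)&\leq\pi_u &&\text{for }u<t,\\
\gamma(t,X_{t-})&=c,\\
\gamma(u,X_u)&\leq W+\chi_r(\omega,t) &&\text{for }u\geq t .
\end{aligned}
\end{equation}

\noindent\emph{The gain.}
Let $\tau\leq T$ be any stopping time. On $\{\tau<s_1,\ \gamma(\tau,X_\tau)\leq\pi_\tau\}$, replace $\tau$ by the first $s_j$ with $X_{s_j}\notin O_j$, or by $T$ if there is none. On that event the new reward is at least $\pi_T$, so the expected reward does not decrease. After this change, the first line of (\ref{three}) shows that $\tau(\omega)\geq t$ for all $(\omega,t)\in\Pi''$.

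The process $A'=\int1_{\Pi''}\,dA$ is a fair warning, and $A'_T=A'_\tau$. With $B'_t=(1-A'_\tau)1_{t\geq\tau}$, it forms a warned rule. By (\ref{three}),
\begin{align*}
V(A',B')-\E[\gamma(\tau,X_\tau)]
&=\int_{\Pi''}\big(c-\gamma(\tau,X_\tau)\big)\,d\Q\\
&\geq\int_{\Pi''}(c-\pi_T-\chi_r)\,d\Q-\frac\eta2=\frac\eta2 .
\end{align*}
In the last equality, optional projection replaces $\pi_T$ by $\pi_t$, and (\ref{gain}) applies. As $\eta$ does not depend on $\tau$, we obtain $\oG\geq\Gamma+\eta/2$.

\subsection{The conditions on the jumps}

We prove that ii) and iii) are equivalent. For a predictable time $\sigma$ with graph in $\cS$, we work on $\{\sigma\leq T\}$ and write $\xi=\Delta X_\sigma$. Since $X$ is a martingale,
$$e:=\E[\xi^+|\F_{\sigma-}]=\E[\xi^-|\F_{\sigma-}]>0 .$$

\noindent iii) $\Rightarrow$ ii). Let $A$ be a fair warning. Taking $H=\epsilon1_{\cS^c}$ in (\ref{fair}) shows that $dA$ is carried by $\cS$. Let $\sigma$ be as above. By b), $\Delta A_\sigma=\alpha1_{\xi>0}+\beta1_{\xi\leq0}$ with $\alpha,\beta$ measurable for $\F_{\sigma-}$. Then (\ref{fair}) gives $(\alpha-\beta)e=0$. So $\Delta A_\sigma$ is $\F_{\sigma-}$ measurable. Summing over predictable times that exhaust $\cS$, we see that $A$ is predictable.

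\medskip\noindent ii) $\Rightarrow$ a). Let $(\sigma_k)_{k\geq1}$ be stopping times with disjoint graphs that exhaust $\{\Delta X\neq0\}\setminus\cS$. Put $w_t=\sum_k2^{-k}(1+|\Delta X_t|)^{-1}1_{t=\sigma_k}$. Define two finite measures on the predictable $\sigma$-field by
$$\nu^\pm(H)=\E\sum_tH_t\,w_t\,(\Delta X_t)^\pm .$$
If they are mutually singular, a predictable set that separates them gives a).

Otherwise, let $a^\pm\in[0,1]$ be the predictable density of $\nu^+\wedge\nu^-$ with respect to $\nu^\pm$. Then
$$A_t=\sum_{s\leq t}w_s\big(a^+_s1_{\Delta X_s>0}+a^-_s1_{\Delta X_s<0}\big)$$
is a nonzero fair warning that jumps only outside $\cS$. By ii), its jump set is a predictable subset of $\{\Delta X\neq0\}$, and so it lies in $\cS$. This is a contradiction.

\medskip\noindent ii) $\Rightarrow$ b). Let $D\in\F_\sigma$ with $D\subset\{\xi>0\}$. Put
$$\theta=\E[\xi1_D|\F_{\sigma-}]/e,\qquad h=1_D+\theta1_{\xi<0}.$$
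Then $0\leq h\leq1$ and $\E[h\xi|\F_{\sigma-}]=0$, so $h1_{t\geq\sigma}$ is a fair warning. By ii), $h$ is $\F_{\sigma-}$ measurable. The event $\{h\neq\theta\}\in\F_{\sigma-}$ is disjoint from $\{\xi<0\}$, which has positive conditional probability given $\F_{\sigma-}$. Hence $h=\theta$, and $D=\{\theta=1\}\cap\{\xi>0\}$.

The same argument applies to subsets of $\{\xi<0\}$. Finally, the choice $D=\{\xi>0\}$ gives $1_{\xi\neq0}=1$. This proves b), and Theorem \ref{thiff} is proved.\qed

\section{Aldous' criterion for tightness}\label{secAldous}

The criterion requires that $X^n_{\tau_n}-X^n_{\sigma_n}\to0$ in probability whenever $\sigma_n\leq\tau_n\leq T$ are $\F^n$ stopping times with $\tau_n-\sigma_n\leq r_n$ for some constants $r_n\to0$. For martingales, the following statement replaces Proposition 15 of \citet{Toldo}.

\begin{prop}
Every included martingale approximation of $X$ satisfies Aldous' criterion if and only if $X$ is quasi-left continuous and satisfies condition a).
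\end{prop}

\begin{proof}
Suppose that $\cS$ is empty and that a) holds. Taking $H=\epsilon$ in (\ref{fair}) shows that every fair warning vanishes. Let $(X,\tau,Y,Y')$ be a limit point in law of $(X,\tau_n,X^n_{\sigma_n},X^n_{\tau_n})$. Lemmas \ref{limit} and \ref{rule} give $Y=X_\tau=Y'$, and the criterion follows.

Conversely, the criterion for the constant sequence $X^n=X$ implies that $X$ is quasi-left continuous, as one sees by announcing a predictable time. By \citet[Theorem 3]{CT}, convergence in probability, inclusion of filtrations and the criterion together imply $\Gamma_n\to\Gamma$. So i) holds, and Theorem \ref{thiff} gives a).
\end{proof}

\section{Proof of the inequality $\limsup\Gamma_n\leq\Gamma$ when $\F^n\xrightarrow{w}\F$}\label{weak}

We prove Theorem \ref{thweak}. The joint convergence used below goes back to \citet{CMS}. For a quasi-left continuous $X$, it reduces the statement to the theorem of \citet{A81}. To cover the general case, we use the martingale duality of \citet{Rogers}.

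A sequence of $\R^k$ valued paths converges as soon as its coordinates and their pairwise sums converge. Indeed, if it were not relatively compact, the criterion of \citet[Theorem 12.4]{Bill} would give two adjacent intervals of vanishing length on which the increments tend to nonzero vectors $a$ and $b$. Some coordinate, or some sum of two coordinates, is nonzero on both $a$ and $b$. This contradicts the convergence of that coordinate or sum.

Let $F_1,\dots,F_k\in\F_T$ be disjoint. Since each $F_j\cup F_l$ also belongs to $\F_T$, the vector $(\P[F_j|\F^n_\cdot])_{j\leq k}$ converges in probability as an $\R^k$ valued process.

Take $M$ from (\ref{snell}) and put $M^n_t=\E[M_T|\F^n_t]$. Approximate $(X_T,M_T)$ in $L^1$ by simple variables, and recall that $X^n_T\to X_T$ in $L^1$. Doob's inequality gives $(X^n,M^n)\to(X,M)$ in probability, as $\R^2$ valued processes.

The functional $\Phi(x,y)=\sup_t(\gamma(t,x_t)-y_t)^+$ is continuous for this convergence, and $\Phi(X,M)=0$. Moreover, $\Phi(X^n,M^n)\leq2\|\gamma\|_\infty$, because $M_T\geq-\|\gamma\|_\infty$. Optional stopping of $M^n$ now gives
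$$\Gamma_n\leq\E[M_T]+\E[\Phi(X^n,M^n)]\longrightarrow\Gamma .$$
Theorem \ref{thweak} is proved.\qed

\begin{rem}
The martingale property of $X^n$ cannot be dropped. With $X$ and $\gamma$ as in Example \ref{exemple}, the processes $X_t/n+X_{(t-1/n)^+}$ converge to $X$ and have natural filtration exactly $\F$. Stopping at $\sigma\wedge T$ shows that the lower limit of their values is at least $v-v\log v>\Gamma$.
\end{rem}

\section{Applications}\label{appl}

\subsection{Application to the size of the error}

\begin{prop}
If $0\leq\gamma\leq1$, then $\oG\leq\Gamma-\Gamma\log\Gamma$. For each value of $\Gamma$ in $(0,1)$, equality holds for some bounded quasi-left continuous martingale and some such reward. In particular, the largest possible value of $\oG-\Gamma$ is $1/e$.
\end{prop}

\begin{proof}
Let $S=\sup_t\gamma(t,X_t)$. Stopping at the first passage above $u$ gives $\P[S>u]\leq\Gamma/u$. Hence
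$$\oG\leq\E[S]\leq\int_0^1\min(1,\Gamma/u)\,du=\Gamma-\Gamma\log\Gamma .$$
Example \ref{exemple} and Theorem \ref{thbound} give the case of equality.
\end{proof}

The bound on $\E[S]$ is the prophet inequality of \citet{HK}. So, in the worst case, included martingale approximations earn as much as an observer who knows the whole path in advance.

\subsection{Application to financial models}

Let $X$ be a discounted price under the pricing measure, so that $\Gamma$ is the price of an American option. We call a reward \emph{stable} for $X$ if $\Gamma_n\to\Gamma$ for every included martingale approximation, that is, if $\oG=\Gamma$.

\begin{prop}
\leavevmode
\begin{enumerate}
\item Let the martingale $X$ be a L\'evy process, or a positive multiple of the exponential of one, with L\'evy measure $\nu$. All rewards are stable if and only if $\nu((0,\infty))=0$ or $\nu((-\infty,0))=0$.
\item If $X$ is positive and each $\gamma(t,\cdot)$ is convex on $(0,\infty)$, then $\gamma$ is stable.
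\item A reward $\gamma(t,x)=g(x)$ is stable for all exponential L\'evy martingales, with all positive initial prices, if and only if $g$ is convex or concave on $(0,\infty)$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Here $\cS$ is empty, and the jumps of $X$ have the same signs as those of the L\'evy process. For a predictable sign $\epsilon$, the compensation formula gives
$$\E\sum_t1_{\epsilon_t\Delta X_t<0}=\E\int_0^T\nu(\{z:\epsilon_tz<0\})\,dt .$$
This vanishes for some $\epsilon$ if and only if $\nu$ is one-sided. Theorem \ref{thiff} applies.

2. By (\ref{fair}), $X_{t-}$ is the conditional expectation of $X_t$ under $\Q_A$ given the predictable $\sigma$-field. Jensen's inequality gives
$$V(A,B)\leq\E\int\gamma(t,X_t)\,d(A+B)_t\leq\Gamma .$$

3. The convex case is covered by 2. If $g$ is concave, note that $\E[\int X_{t-}\,dA_t+\int X_t\,dB_t]=X_0$. So $V(A,B)\leq g(X_0)\leq\Gamma$.

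Suppose now that $g$ is neither convex nor concave. The points of $(0,\infty)$ at which $g$ lies strictly below some chord form a nonempty open set. So do those at which it lies strictly above some chord. A point in neither set would force $g$ to be affine. By connectedness, the two sets have a common point $x_0$.

There are thus two-point laws $\mu_+$ and $\mu_-$ on $(0,\infty)\setminus\{x_0\}$, both with mean $x_0$, such that $\mu_-(g)<g(x_0)<\mu_+(g)$. Choose $w\in(0,1)$ such that $\mu=w\mu_-+(1-w)\mu_+$ satisfies $\mu(g)=g(x_0)$.

Let $X$ start from $x_0$. At the times of a Poisson process with rate $\lambda$, multiply it by independent factors $\zeta$ such that $x_0\zeta$ has law $\mu$. Let $\sigma$ be the first jump time. The process $g(X_{t\wedge\sigma})$ is a martingale, and there are two or more jumps with probability at most $(\lambda T)^2$. So
$$\Gamma\leq g(x_0)+2\|g\|_\infty(\lambda T)^2 .$$
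On the other hand, $A_t=w\frac{d\mu_-}{d\mu}(X_\sigma)1_{t\geq\sigma}$ is a fair warning. Putting the remaining mass at $\sigma\wedge T$ gives
$$\oG\geq g(x_0)+(1-e^{-\lambda T})\,w\,\big(g(x_0)-\mu_-(g)\big).$$
Hence $\oG>\Gamma$ for small $\lambda$.
\end{proof}

Thus, for included martingale approximations, Aldous' criterion need not be checked for American puts on a positive price, nor for any reward in a spectrally negative exponential L\'evy model. In the Merton, Kou and variance gamma models with jumps of both signs, some bounded continuous reward is overpriced in the limit by complete binomial models with increasing, included filtrations.

\end{document}
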